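# THE MODULUS OF CONTINUITY OF MONOTONE MAPPINGS THAT ARE LIPSCHITZ ALONG FORWARD-BACKWARD STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mixed variational inequalities, Bao and Khanh replaced Lipschitz continuity of the mapping $F$ by a Lipschitz inequality between each point and its forward-backward image. We determine the regularity that this hypothesis forces when $F$ is continuous and monotone on a Hilbert space and the convex term $\varphi$ is proper and lower semicontinuous. The mapping is pointwise Lipschitz at solutions, pointwise $1/2$-Hölder wherever $\varphi$ is subdifferentiable, and locally $1/3$-Hölder on the sublevel sets of $\varphi$. All three statements follow from one estimate with absolute constants. The resulting modulus of continuity is attained, and neither Hölder exponent can be increased in general.

*Mathematics Subject Classification.* 47H05, 47J20, 65K15.

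*Key words and phrases.* Mixed variational inequalities, monotone mappings, residual, Hölder continuity, cyclic monotonicity.

## 1. Introduction

Let $H$ be a real Hilbert space, $F:H\to H$ a continuous mapping, and $\varphi:H\to\mathbb R\cup\{+\infty\}$ a proper, lower semicontinuous, convex function. The mixed variational inequality (MVI) asks for a point $x^*$ with

$$\langle F(x^*),x-x^*\rangle+\varphi(x)-\varphi(x^*)\geqslant0\quad\text{for all }x\in H,\tag{1}$$

that is, for a zero of $F+\partial\varphi$. For $t>0$, put $J_t:=(I+t\partial\varphi)^{-1}$ and

$$P_t(x):=J_t(x-tF(x)),\qquad r(x,t):=x-P_t(x),\qquad \triangle F(x,t):=F(x)-F(P_t(x)).$$

The solutions of (1) are the zeros of the residual $r(\cdot,t)$.

The methods of Korpelevich [8], Tseng [12], and Malitsky and Tam [9] converge with a constant stepsize when $F$ is monotone and Lipschitz. Without a Lipschitz constant, one usually decreases $t$ until

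$$t\|\triangle F(x,t)\|\leqslant\theta\|r(x,t)\|\tag{2}$$

for a fixed $\theta\in(0,1)$. To keep the accepted stepsizes away from zero, Bao and Khanh [1] introduced the following condition.

**Hypothesis A.** *There is $l>0$ such that every point of $H$ has a neighborhood $U$ and a number $\rho_0>0$ for which*

$$\|\triangle F(a,t)\|\leqslant l\|r(a,t)\|\tag{3}$$

*whenever $a\in U$ and $0<t\leqslant\rho_0$.*

In [1], where $H=\mathbb R^n$, inequality (3) is required along a subsequence of any sequence $(a^k,t_k)$ with $a^k$ convergent and $t_k\to0$. The form above clearly implies this. Conversely, if the form above fails at $\bar x$, there are $a^k\to\bar x$ and $t_k\to0$ that all violate (3). We say that Hypothesis A holds *uniformly* if one can take $U=H$.

Hypothesis A compares $F(a)$ only with the values of $F$ on the single curve $t\mapsto P_t(a)$. Remark 2.2 of [1] states that it is weaker than local Lipschitz continuity, but does not say by how much. We therefore ask: *how irregular can a mapping satisfying Hypothesis A be?*

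For pseudomonotone mappings, which are allowed in [1], no modulus of continuity is forced (Example 4.2). For monotone mappings the answer is given by

$$m(x,\delta):=\inf_{0<t\leqslant1}\Big(\frac{\delta}{t}+\|r(x,t)\|\Big).\tag{4}$$

We prove that, near each point of $\overline{\operatorname{dom}\varphi}$,

$$\|F(x)-F(y)\|\leqslant C\,m(x,\|x-y\|).$$

This gives the exponents $1$, $1/2$ and $1/3$ of the abstract. Conversely, take any convex term and add one real variable on which it does not depend. Then there is a monotone $F$ satisfying Hypothesis A for which the modulus (4) is attained exactly.

Conditions along the step direction have been studied in unconstrained minimization. Zhang and Yin [13] assume that a gradient is Lipschitz on descent segments, which implies the uniform Hypothesis A with $\varphi=0$. Mishkin et al. [10] work with directional smoothness along the iterates. These papers derive convergence rates from such conditions, whereas our subject is the regularity in the remaining directions. Relaxations of $(L_0,L_1)$ type [5] are of a different nature, since they retain local Lipschitz continuity.

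The closest regularity results that we know concern Burgers' equation with a bounded source. Its continuous solutions are Lipschitz along characteristics [6] and $1/2$-Hölder across them; see [4] and its references. The underlying idea is that nearby characteristics with very different velocities would cross. A version of this idea settles our question when $\varphi=0$ (Remark 2.1). It is not enough for general $\varphi$, because a jump of $\partial\varphi$ can cancel the difference of the velocities. We use the cyclic monotonicity of $\partial\varphi$ to show that such a cancellation compresses the oscillation of $F$ into a much smaller region. Repeating the compression produces a discontinuity.

Section 2 contains the basic estimate, and Section 3 derives the moduli of continuity. Section 4 proves optimality and examines the assumptions. Section 5 gives two applications to algorithms. We end the present section with some known facts.

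The resolvent $J_t$ is firmly nonexpansive, so $J_t$ and $I-J_t$ are nonexpansive. As $t\downarrow0$, $J_t(x)$ tends to the projection of $x$ onto $\overline{\operatorname{dom}\varphi}$ (see [2], [3]). Hence

$$\lim_{t\downarrow0}\|r(x,t)\|=\operatorname{dist}(x,\operatorname{dom}\varphi).\tag{5}$$

Part (i) of the next lemma goes back to [7] in the case of projections. Part (iii) underlies the interpretation of forward-backward steps as inexact proximal steps in [11].

**Lemma 1.1.** *Let $x\in H$ and $t>0$.*

(i) *$\|r(x,t)\|$ is nondecreasing in $t$, and $\|r(x,t)\|/t$ is nonincreasing in $t$.*

(ii) *If $v\in F(x)+\partial\varphi(x)$, then $\|r(x,t)\|\leqslant t\|v\|$.*

(iii) *$t^{-1}r(x,t)-\triangle F(x,t)\in(F+\partial\varphi)(P_t(x))$.*

*Proof.* Write $r_t=r(x,t)$. By definition,

$$t^{-1}r_t-F(x)\in\partial\varphi(P_t(x)),\tag{6}$$

which gives (iii). By (6) and the monotonicity of $\partial\varphi$,

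$$0\leqslant\Big\langle\frac{r_t}{t}-\frac{r_s}{s},\,r_s-r_t\Big\rangle\leqslant\Big(\frac{\|r_t\|}{t}-\frac{\|r_s\|}{s}\Big)\big(\|r_s\|-\|r_t\|\big).$$

If either assertion of (i) failed for some $s<t$, the last product would be negative. For (ii), note that $x=J_t(x-tF(x)+tv)$ and use the nonexpansiveness of $J_t$. □

## 2. The basic estimate

Throughout this section $F$ is monotone on $H$. When $t>0$ is fixed, we write

$$u_a:=a-tF(a),\qquad p_a:=P_t(a)=J_t(u_a),\qquad\eta_a:=\|\triangle F(a,t)\|.$$

The estimate rests on three propositions. The first compares the steps taken from two points.

**Proposition 2.1.** *For $a,b\in H$,*

$$\|p_a-p_b\|^2\leqslant\langle u_a-u_b,p_a-p_b\rangle\leqslant\langle a-b,p_a-p_b\rangle+t(\eta_a+\eta_b)\|p_a-p_b\|,\tag{7}$$

$$\langle u_a-u_b,p_a-p_b\rangle\leqslant\big(\|a-b\|+t(\eta_a+\eta_b)\big)^2.\tag{8}$$

*If (3) holds at $(a,t)$ and $(b,t)$, then*

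$$(1-lt)\|r(a,t)\|\leqslant(1+lt)\|r(b,t)\|+2\|a-b\|.\tag{9}$$

*Proof.* The first inequality in (7) is firm nonexpansiveness. Since $\langle F(p_a)-F(p_b),p_a-p_b\rangle\geqslant0$, we have

$$\langle F(a)-F(b),p_a-p_b\rangle\geqslant-(\eta_a+\eta_b)\|p_a-p_b\|,$$

which gives the second. It follows that $\|p_a-p_b\|\leqslant\|a-b\|+t(\eta_a+\eta_b)$. Substituting this bound into the right-hand side of (7) yields (8). The same bound gives

$$\|r(a,t)\|\leqslant\|r(b,t)\|+2\|a-b\|+t(\eta_a+\eta_b),$$

and (9) follows from (3). □

Next we show that an increment of $F$ is almost reproduced, in norm, along the direction of that increment.

**Proposition 2.2.** *Let $\|x-y\|\leqslant d<\lambda$ and $F(x)-F(y)=\omega e$, where $\omega>0$ and $\|e\|=1$. Then $z:=x-\lambda e$ satisfies*

$$\|F(x)-F(z)\|\geqslant\Big(1-\frac{d^2}{\lambda^2}\Big)\omega.$$

*Proof.* Let $n$ be the unit vector in the direction of $y-z=\lambda e+(y-x)$. Then $\langle e,n\rangle>0$, and the distance from $\lambda e$ to the line $\mathbb Rn$ is at most $d$. Hence

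$$\langle e,n\rangle\geqslant\sqrt{1-d^2/\lambda^2}\geqslant1-d^2/\lambda^2.$$

By monotonicity, $\langle F(y)-F(z),n\rangle\geqslant0$. Therefore $\langle F(x)-F(z),n\rangle\geqslant\omega\langle e,n\rangle$. □

The third proposition is the key step. If $t\omega$ is large and the increments $\triangle F$ are small, then $P_t$ brings $x$ and $z$ much closer together than $x$ and $y$ were.

**Proposition 2.3.** *In the setting of Proposition 2.2, let $t>0$ and $\eta\geqslant\max\{\eta_x,\eta_y,\eta_z\}$. Then*

$$\|P_t(x)-P_t(z)\|\leqslant(\lambda+d+2t\eta)\sqrt{\frac{\lambda}{t\omega}}+\frac{\lambda d}{t\omega}+2t\eta.$$

*Proof.* For every $a$, the vector $u_a$ is a subgradient of $t\varphi+\frac12\|\cdot\|^2$ at $p_a$. Adding three subgradient inequalities, we get

$$\langle u_x,p_z-p_x\rangle+\langle u_z,p_y-p_z\rangle+\langle u_y,p_x-p_y\rangle\leqslant0.$$

Put $q:=p_x-p_z$. Rearranging, and then applying (8) with $\|y-z\|\leqslant\lambda+d$, gives

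$$\langle u_y-u_x,q\rangle\leqslant\langle u_y-u_z,p_y-p_z\rangle\leqslant(\lambda+d+2t\eta)^2.$$

Since $u_y-u_x=t\omega e+(y-x)$, it follows that

$$t\omega\langle e,q\rangle\leqslant(\lambda+d+2t\eta)^2+d\|q\|.$$

On the other hand, (7) for the pair $x,z$ gives $\|q\|^2\leqslant\lambda\langle e,q\rangle+2t\eta\|q\|$. Thus

$$\|q\|^2\leqslant\frac{\lambda}{t\omega}(\lambda+d+2t\eta)^2+\Big(\frac{\lambda d}{t\omega}+2t\eta\Big)\|q\|.$$

For $\alpha,\beta\geqslant0$, the inequality $s^2\leqslant\beta+\alpha s$ implies $s\leqslant\sqrt\beta+\alpha$. This proves the claim. □

We now iterate these propositions.

**Theorem 2.1.** *Let $F$ be continuous and monotone on $H$. Let $x,y\in H$, and let $l,\rho>0$ satisfy $l\rho\leqslant1/200$. Assume that (3) holds for all $t\in(0,\rho]$ and all $a$ in the closed ball $B$ with center $x$ and radius $2\|x-y\|+4\|r(x,\rho)\|$. Then*

$$\|F(x)-F(y)\|\leqslant10^4\Big(\frac{\|x-y\|}{\rho}+100\,l\,\|r(x,\rho)\|\Big).\tag{10}$$

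*Proof.* Put

$$r_0:=\|r(x,\rho)\|,\qquad\sigma:=\|x-y\|+100\,l\rho r_0,\qquad\omega:=\|F(x)-F(y)\|.$$

Suppose that (10) fails, so that $\omega>10^4\sigma/\rho$. Then $x\ne y$ and $\sigma>0$. For $k\geqslant0$ define

$$t_k:=2^{-k}\rho,\qquad d_k:=4^{-k}\sigma,\qquad\lambda_k:=(k+2)d_k,$$

and let $x^0:=x$, $x^{k+1}:=P_{t_k}(x^k)$ and $r_k:=\|r(x^k,t_k)\|$.

STEP 1 (The increments near $x^k$ are small). If $x^k\in B$, then Lemma 1.1 (ii), (iii) and (3) give $r_{k+1}\leqslant\frac12(1+lt_k)r_k$. Also $\prod_k(1+lt_k)\leqslant\exp(2l\rho)<1.1$. By induction, every $x^k$ lies in $B$, with

$$r_k\leqslant1.1\cdot2^{-k}r_0,\qquad\|x^k-x\|\leqslant3r_0.\tag{11}$$

Let $\|a-x^k\|\leqslant\lambda_k$. Since $\lambda_k\leqslant2\sigma\leqslant2\|x-y\|+r_0$, we have $a\in B$. By (9) and (11),

$$\|r(a,t_k)\|\leqslant2^{1-k}r_0+3\lambda_k.$$

Using (3), $l\rho r_0\leqslant\sigma/100$ and $(k+2)2^{-k}\leqslant2$, we obtain

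$$t_k\|\triangle F(a,t_k)\|\leqslant2\cdot4^{-k}l\rho r_0+3(k+2)2^{-k}l\rho\,d_k\leqslant\frac{d_k}{50}+\frac{3d_k}{100}=\frac{d_k}{20}.\tag{12}$$

STEP 2 (The oscillation is compressed). We construct points $y^k$ such that, with $\omega_k:=\|F(x^k)-F(y^k)\|$,

$$\|x^k-y^k\|\leqslant d_k,\qquad\omega_k\geqslant\frac{k+2}{2k+2}\,\omega-\frac{\sigma}{10\rho}\sum_{j=0}^{k-1}2^{-j}.\tag{13}$$

Note that (13) implies

$$\omega_k\geqslant\frac\omega2-\frac{\sigma}{5\rho}\geqslant\frac\omega3.\tag{14}$$

Take $y^0:=y$. Given $y^k$ satisfying (13), put

$$z^k:=x^k-\lambda_k\frac{F(x^k)-F(y^k)}{\omega_k},\qquad y^{k+1}:=P_{t_k}(z^k).$$

Estimate (12) applies to $x^k$, $y^k$ and $z^k$. Together with Proposition 2.2, it gives

$$\omega_{k+1}\geqslant\Big(1-\frac1{(k+2)^2}\Big)\omega_k-\frac{d_k}{10t_k}=\frac{(k+1)(k+3)}{(k+2)^2}\,\omega_k-\frac{2^{-k}\sigma}{10\rho}.$$

This proves the second part of (13) for $k+1$.

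By (14), $t_k\omega_k\geqslant\frac13\,10^4\,2^kd_k$, so

$$\frac{\lambda_k}{t_k\omega_k}\leqslant3\cdot10^{-4}(k+2)2^{-k}.$$

Apply Proposition 2.3 with $t=t_k$ and $t\eta=d_k/20$:

$$\frac{\|x^{k+1}-y^{k+1}\|}{d_k}\leqslant\sqrt{3\cdot10^{-4}(k+2)(k+3.1)^2\,2^{-k}}+6\cdot10^{-4}+0.1.$$

The sequence $(k+2)(k+3.1)^22^{-k}$ is largest at $k=2$, where it is less than $27$. So the right-hand side is at most $0.09+0.0006+0.1<1/4$. This completes the induction.

STEP 3 (Passage to the limit). Since $\|x^{k+1}-x^k\|=r_k$, it follows from (11) that $\{x^k\}$ converges in norm. By (13), $\{y^k\}$ has the same limit. The continuity of $F$ gives $\omega_k\to0$, contrary to (14). □

**Remark 2.1.** When $\varphi=0$, no iteration is needed. Let $\omega=\|F(x)-F(y)\|$ and $\eta=\eta_x+\eta_y$. Monotonicity at the points $x-tF(x)$ and $y-tF(y)$ gives

$$t\omega(\omega-\eta)\leqslant\|x-y\|(\omega+\eta).$$

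Hence $\omega\leqslant\max\{2\eta,\,3\|x-y\|/t\}$. We have not tried to optimize the constants in (10).

## 3. The modulus of continuity

**Theorem 3.1.** *Let $F$ be continuous and monotone on $H$ and satisfy Hypothesis A. Then every $\bar x\in\overline{\operatorname{dom}\varphi}$ has a neighborhood $V$ and a constant $C$ such that*

$$\|F(x)-F(y)\|\leqslant C\,m(x,\|x-y\|)\quad\text{for all }x,y\in V.\tag{15}$$

*If Hypothesis A holds uniformly, one can take $V=H$ and $C=10^4\max\{1,\rho_0^{-1},200\,l\}$.*

*Proof.* Let (3) hold for $t\leqslant\rho_0$ on the closed ball $U$ with center $\bar x$ and radius $\varepsilon>0$. By (5), there is a positive $\rho_1\leqslant\min\{1,\rho_0,1/(200l)\}$ with $\|r(\bar x,\rho_1)\|<\varepsilon/8$. Since $r(\cdot,\rho_1)$ is continuous,

$$V:=\{x:\ \|x-\bar x\|<\varepsilon/10,\ \|r(x,\rho_1)\|<\varepsilon/8\}$$

is a neighborhood of $\bar x$.

Let $x,y\in V$, $t\in(0,1]$ and $\rho:=\rho_1t$. By Lemma 1.1 (i), the ball $B$ of Theorem 2.1 has radius at most $9\varepsilon/10$, so it lies in $U$. Since $100l\leqslant1/\rho_1$ and $\|r(x,\rho)\|\leqslant\|r(x,t)\|$, estimate (10) gives

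$$\|F(x)-F(y)\|\leqslant\frac{10^4}{\rho_1}\Big(\frac{\|x-y\|}{t}+\|r(x,t)\|\Big).$$

Now take the infimum over $t$. In the uniform case no localization is needed, and we take $\rho_1=\min\{1,\rho_0,1/(200l)\}$. □

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the following hold.*

(i) *If $x^*$ solves (MVI), then $\|F(y)-F(x^*)\|\leqslant C\|y-x^*\|$ for some $C$ and all $y$ near $x^*$.*

(ii) *If $x,y\in V$ and $v\in F(x)+\partial\varphi(x)$, then*

$$\|F(x)-F(y)\|\leqslant C\Big(\|x-y\|+2\sqrt{\|v\|\,\|x-y\|}\Big).$$

*In particular, if $\varphi$ is the sum of a finite continuous convex function $\varphi_0$ and the indicator function of a nonempty closed convex set $K$, then $F$ is locally $1/2$-Hölder on $K$.*

(iii) *$F$ is locally $1/3$-Hölder on every sublevel set $\{\varphi\leqslant c\}$, $c\in\mathbb R$.*

*Proof.* (i) Here $r(x^*,t)=0$ for all $t$, so $m(x^*,\delta)=\delta$.

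(ii) Let $\delta=\|x-y\|>0$ and use Lemma 1.1 (ii) in (4). Choose $t=\sqrt{\delta/\|v\|}$ if $\delta\leqslant\|v\|$, and $t=1$ otherwise. For the last assertion, note that $\emptyset\ne\partial\varphi_0(x)\subset\partial\varphi(x)$ on $K$, and that $F$ and $\partial\varphi_0$ are locally bounded.

(iii) Fix $\bar x$ in the sublevel set. By (6),

$$\|r(x,t)\|^2\leqslant t\big(\varphi(x)-\varphi(x-r(x,t))+\langle F(x),r(x,t)\rangle\big).$$

The function $\varphi$ has a continuous affine minorant. Hence there are $c_1,c_2\geqslant0$ such that the right-hand side is at most $t(c_1+c_2\|r(x,t)\|)$ for all $x$ near $\bar x$ with $\varphi(x)\leqslant c$. Thus $\|r(x,t)\|\leqslant(\sqrt{c_1}+c_2)\sqrt t$ for $t\leqslant1$. For $0<\delta\leqslant1$, choose $t=\delta^{2/3}$ in (4). □

## 4. Optimality of the modulus

The next theorem shows that (15) cannot be improved in general, apart from the constant, whatever the behavior of the convex term near the boundary of its domain.

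**Theorem 4.1.** *Let $\psi$ be a proper, lower semicontinuous, convex function on a Hilbert space $E$. Put $H=\mathbb R\times E$ and $\varphi(\xi,u)=\psi(u)$. There is a continuous monotone mapping $F:H\to H$ that satisfies Hypothesis A uniformly, with $l=13$ and $\rho_0=1/2$, and such that*

$$\|F(\delta,u)-F(0,u)\|=m\big((0,u),\delta\big)\quad\text{for all }\delta\geqslant0,\ u\in\overline{\operatorname{dom}\psi}.\tag{16}$$

*Proof.* For $u\in E$ and $0<t\leqslant1$, put

$$Q_t(u):=(I+t\partial\psi)^{-1}((1-t)u),\qquad R(u,t):=\|u-Q_t(u)\|.$$

Thus $R$ is the norm of the residual for the identity mapping and the function $\psi$, so Lemma 1.1 and (5) apply to it. The function $R(\cdot,t)$ is $1$-Lipschitz, because

$$u-Q_t(u)=tu+\big(I-(I+t\partial\psi)^{-1}\big)((1-t)u).$$

For $a\geqslant0$ define

$$g(a,u):=\inf_{0<t\leqslant1}\Big(\frac at+R(u,t)\Big)-\operatorname{dist}(u,\operatorname{dom}\psi).$$

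This function is nonnegative, concave in $a$, and $2$-Lipschitz in $u$. By (5), $g(a,u)\to0=g(0,u)$ as $a\downarrow0$. Since $1/t\geqslant1$, the function $g(a,u)-a$ is nondecreasing in $a$. Set

$$f(\xi,u):=\operatorname{sign}(\xi)\,g(|\xi|,u),\qquad F(\xi,u):=(f(\xi,u),\,u).$$

Then $F$ is continuous. It is monotone because

$$\langle F(\xi,u)-F(\xi',u'),(\xi-\xi',u-u')\rangle\geqslant|\xi-\xi'|^2-2|\xi-\xi'|\,\|u-u'\|+\|u-u'\|^2\geqslant0.$$

Moreover, $P_t(\xi,u)=(\xi-tf(\xi,u),Q_t(u))$. In particular $\|r((0,u),t)\|=R(u,t)$, which proves (16).

It remains to verify (3). Fix $(\xi,u)$ and $t\leqslant1/2$, and write

$$R=R(u,t),\qquad b=t|f(\xi,u)|,\qquad D=|f(\xi-tf(\xi,u),u)-f(\xi,u)|.$$

We claim that

$$D\leqslant9R+2b.\tag{17}$$

This is clear for $\xi=0$, and by symmetry we may assume $\xi>0$. Let $\gamma:=g(\xi,u)>0$ and $\tau:=2\xi/\gamma$, so that $b=t\gamma$. Testing the infimum that defines $g$ at $\tau$ shows that

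$$\gamma\leqslant2R(u,\tau)\quad\text{if }\tau\leqslant1.\tag{18}$$

Suppose first that $b\leqslant\xi$, that is, $2t\leqslant\tau$. Concavity gives $g(\xi-b,u)\geqslant(1-b/\xi)\gamma$, whence $D\leqslant2t\gamma/\tau$. If $\tau>1$, then $D\leqslant2b$. If $\tau\leqslant1$, then (18) and Lemma 1.1 (i) give $\gamma\leqslant2\tau R/t$, so $D\leqslant4R$.

Suppose now that $b>\xi$. Then $\tau<2t\leqslant1$, and $\gamma\leqslant2R(u,2t)\leqslant4R$. Also $g(b-\xi,u)\leqslant b/t+R\leqslant5R$. Hence $D\leqslant9R$, and (17) is proved.

Finally, $f$ is $2$-Lipschitz in $u$, so

$$\|\triangle F((\xi,u),t)\|\leqslant D+3R\leqslant12R+2b\leqslant13\sqrt{R^2+b^2}=13\,\|r((\xi,u),t)\|.\qquad\square$$

**Example 4.1.** Take $E=\mathbb R$ in Theorem 4.1 and put $\omega(\delta):=\|F(\delta,0)-F(0,0)\|$. In each case below, $R(0,t)$ is the positive root $p$ of $p+t\psi'(p)=0$.

(a) Let $\psi(u)=-u$. Then $R(0,t)=t$, and $\omega(\delta)=2\sqrt\delta$ for $\delta\leqslant1$. So the exponent $1/2$ is optimal even for a linear $\varphi$ on $\mathbb R^2$.

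(b) Let $0<\alpha<1$, and let $\psi(u)=-u^\alpha/\alpha$ for $u\geqslant0$ and $\psi(u)=+\infty$ otherwise. Then $R(0,t)=t^{1/(2-\alpha)}$. Considering separately $t\leqslant\delta^{(2-\alpha)/(3-\alpha)}$ and the opposite case, we get

$$\omega(\delta)\geqslant\delta^{1/(3-\alpha)}\quad\text{for }\delta\leqslant1.$$

Both $(0,0)$ and $(\delta,0)$ lie in $\{\varphi\leqslant0\}$. Since $\alpha$ can be arbitrarily small, no exponent larger than $1/3$ is valid in Corollary 3.1 (iii) for all $\varphi$.

(c) Let $\psi(u)=\exp(1/u)$ for $u>0$ and $\psi(u)=+\infty$ otherwise. Then $t=p^3\exp(-1/p)$, so $R(0,t)\geqslant1/\log(1/t)$ for $t\leqslant1/3$. Considering separately $t\leqslant\delta$ and $t\geqslant\delta$, we get

$$\omega(\delta)\geqslant\frac1{\log(1/\delta)}\quad\text{for }0<\delta\leqslant1/3.$$

Thus at a point of $\overline{\operatorname{dom}\varphi}\setminus\operatorname{dom}\varphi$, the mapping need not be Hölder of any order.

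**Example 4.2.** The following cases show the role of the assumptions. Let $h:\mathbb R\to[1,2]$ be an arbitrary continuous function.

(a) *Pseudomonotonicity is not enough.* On $\mathbb R^2$ take $\varphi=0$ and $F(\xi,u)=(0,h(\xi)u)$. This is a pointwise positive multiple of the monotone mapping $(\xi,u)\mapsto(0,u)$, so it is pseudomonotone. Since $P_t$ preserves $\xi$, (3) holds everywhere with $l=2$. Yet $F(\cdot,1)$ is as irregular as $h$.

(b) *Monotonicity on $\operatorname{dom}\varphi$ alone is not enough.* Let $\varphi$ be the indicator function of $K=\mathbb R\times\{0\}$, and let $F(\xi,u)=(0,h(\xi))$. Then $F$ is monotone on $K$, $\triangle F=0$, and every point of $K$ is a solution. Again $F$ is as irregular as $h$.

(c) *No modulus is forced outside $\overline{\operatorname{dom}\varphi}$.* On $\mathbb R$, let $\varphi$ be the indicator function of $\{0\}$. Every continuous nondecreasing $F$ with $|F(x)|\leqslant|x|$ satisfies (3) with $l=1$.

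(d) *In Theorem 2.1, $\partial\varphi$ cannot be replaced by an arbitrary maximal monotone operator.* On $\mathbb R^3$ let $F(x)=N(-x_2,x_1,0)$, and use the operator $x\mapsto(0,0,1)-F(x)$ in place of $\partial\varphi$. Then $P_t(x)=x-(0,0,t)$ and $\triangle F=0$ for every $N$. Hence (10) fails for large $N$.

## 5. Applying Theorem 3.1

Hypothesis A concerns the exact point $P_\rho(x)$. In the implementation in [1, Section 5], this point is only approximated by a bundle method, and (3) says nothing directly about the approximation. Theorem 3.1 shows that, for monotone $F$, the test (2) tolerates a fixed relative error.

**Proposition 5.1.** *Let $F$, $V$ and $C$ be as in Theorem 3.1. For $x,y\in V$ and $0<\rho\leqslant1$,*

$$\rho\|F(x)-F(y)\|\leqslant C\sqrt\rho\,\big(\|x-y\|+\|r(x,\rho)\|\big).\tag{19}$$

*In particular, if $\|y-P_\rho(x)\|\leqslant\frac12\|r(x,\rho)\|$ and $3C\sqrt\rho\leqslant\theta$, then*

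$$\rho\|F(x)-F(y)\|\leqslant\theta\|x-y\|.$$

*Proof.* Take $t=\sqrt\rho$ in (4). By Lemma 1.1 (i), $\|r(x,\sqrt\rho)\|\leqslant\rho^{-1/2}\|r(x,\rho)\|$, and (19) follows from (15). Under the additional assumption on $y$, we have $\|r(x,\rho)\|\leqslant2\|x-y\|$. □

Our second application is to the forward-reflected-backward method of Malitsky and Tam [9]:

$$x^{k+1}=J_\rho\big(x^k-2\rho F(x^k)+\rho F(x^{k-1})\big),\qquad x^{-1},x^0\in H.\tag{20}$$

It needs one new value of $F$ per iteration. Its consecutive iterates are in general not related by $P_\rho$, so (3) does not apply to them. Inequality (19) allows us to adapt the energy argument of [9].

**Theorem 5.1.** *Let $F$ be continuous and monotone on $H$ and satisfy Hypothesis A uniformly, and let $C$ be the explicit constant of Theorem 3.1. If (MVI) has a solution and $0<\rho\leqslant(8C)^{-2}$, then the sequence (20) converges weakly to a solution.*

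*Proof.* Put

$$e^k:=\rho\big(F(x^k)-F(x^{k-1})\big),\qquad w^k:=x^k-e^k,\qquad a_k:=\|x^{k+1}-w^k\|.$$

Then (20) can be written as

$$w^k-w^{k+1}\in\rho(F+\partial\varphi)(x^{k+1}).\tag{21}$$

For any solution $x^*$, monotonicity gives $\langle w^k-w^{k+1},x^{k+1}-x^*\rangle\geqslant0$. Equivalently,

$$\|w^{k+1}-x^*\|^2\leqslant\|w^k-x^*\|^2+\|e^{k+1}\|^2-a_k^2.$$

We have $\|x^{k+1}-x^k\|\leqslant a_k+\|e^k\|$ and $\|x^{k+1}-P_\rho(x^k)\|\leqslant\|e^k\|$. Hence $\|r(x^k,\rho)\|\leqslant a_k+2\|e^k\|$, and (19) yields

$$\|e^{k+1}\|^2\leqslant\tfrac1{64}\big(2a_k+3\|e^k\|\big)^2\leqslant\tfrac14\big(a_k^2+\|e^k\|^2\big).$$

Therefore $\mathcal E_k:=\|w^k-x^*\|^2+\|e^k\|^2$ satisfies

$$\mathcal E_{k+1}\leqslant\mathcal E_k-\tfrac12\big(a_k^2+\|e^k\|^2\big).$$

It follows that $a_k\to0$, $e^k\to0$ and $w^k-w^{k+1}\to0$, and that $\|x^k-x^*\|$ converges for every solution $x^*$.

The operator $F+\partial\varphi$ is maximal monotone, so its graph is sequentially closed in the weak-strong topology [2]. By (21), every weak sequential cluster point of $\{x^k\}$ is a solution. Together with the convergence of the distances $\|x^k-x^*\|$, this gives weak convergence to a solution by Opial's lemma [2]. □

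**Remark 5.1.** Both applications are qualitative. The stepsize thresholds inherit the large constants of (10) and are not intended for numerical use.

## References

[1] T. Q. Bao and P. Q. Khanh, *Some algorithms for solving mixed variational inequalities*, Acta Math. Vietnam. **31** (2006), 77-98.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[3] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[4] L. Caravenna, *Regularity estimates for continuous solutions of α-convex balance laws*, Commun. Pure Appl. Anal. **16** (2017), 629-644.

[5] S. Choudhury and N. Loizou, *Extragradient method for $(L_0,L_1)$-Lipschitz root-finding problems*, arXiv:2510.22421.

[6] C. M. Dafermos, *Continuous solutions for balance laws*, Ric. Mat. **55** (2006), 79-91.

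[7] E. M. Gafni and D. P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim. **22** (1984), 936-964.

[8] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Matematicheskie Metody **12** (1976), 747-756.

[9] Y. Malitsky and M. K. Tam, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim. **30** (2020), 1451-1472.

[10] A. Mishkin, A. Khaled, Y. Wang, A. Defazio and R. M. Gower, *Directional smoothness and gradient methods: convergence and adaptivity*, Advances in Neural Information Processing Systems **37** (2024); arXiv:2403.04081.

[11] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal. **7** (1999), 323-345.

[12] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431-446.

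[13] H. Zhang and W. Yin, *Gradient methods for convex minimization: better rates under weaker conditions*, arXiv:1303.4645.
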